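# Optimistic Non-stochastic Control with a Fixed Prediction Window: The Shape of the Action Set Decides the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic Non-stochastic Control (NSC) obtains constant regret from accurate cost predictions, using a prediction window that grows like $\log T$. This paper asks what a window of fixed length $d$ can achieve. We consider linear costs, actions confined to a convex body, and the best constant action as benchmark. For every stable system, every convex body, every $d$, and every budget $E$ of squared prediction error, we determine the minimax regret up to a factor $\log T$. The answer couples the impulse response of the system to the caps of the body. A window equal to the state dimension always gives regret $\mathcal O(1+\sqrt E)$. For shorter windows, polytopes have a sharp threshold set by their edge directions, while curved bodies produce logarithmic and intermediate polynomial rates. With exact predictions and $d=1$, a single two-state system has bounded regret on the square, $\Theta(\log T)$ regret on the disc, and $\Theta(\sqrt T)$ regret on the diamond.

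## I. Introduction

We work in the linear-cost model of optimistic NSC due to Mhaisen and Iosifidis [1]. A known stable system evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathcal U\subset\mathbb R^{d_u}.$$
An adversary chooses the disturbances $w_t$ and the costs $c_t(x,u)=\langle\alpha_t,x\rangle+\langle\beta_t,u\rangle$. Before acting in slot $t$, the controller receives untrusted predictions of $c_t,\dots,c_{t+d}$. It observes $c_t$ after acting. Its policy regret is
$$\mathcal R_T\doteq\sum_{t=1}^Tc_t(x_t,u_t)-\min_{u\in\mathcal U}\sum_{t=1}^Tc_t(x_t(u),u),$$
where $x_t(u)$ is the state produced by the constant action $u$.

This contains the problem of [1] with a constant disturbance, the case used in all of its experiments. A Disturbance Action Controller (DAC) plays $M\bar w_{t-1}$, where $M\in\mathcal M$ and $\bar w_{t-1}$ stacks the last $p$ disturbances. If $\bar w$ is constant, the learner ranges over $\mathcal U=\mathcal M\bar w$ and each benchmark policy is a constant action. The Frobenius ball of [1] gives a Euclidean ball. Other actuator limits give boxes and more general bodies.

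### A. Motivation

An action affects every later cost, so a fixed window leaves part of its effect unknown in every slot. In [1] this tail is made negligible by taking $d=\Theta(\log T)$. For fixed $d$, counting the tail as prediction error gives only $\mathcal O(\sqrt T)$ regret, even with a perfect oracle. Yet the range of a forecaster does not usually grow with the lifetime of the plant.

There is a reason to expect better. A state cost that arrives too late for old actions still arrives in time for the last $d$ actions. The controller may gain enough on these to cover its loss on the old ones, provided that $\mathcal U$ leaves it room to move in the right directions. We therefore ask: *what is the minimax regret with a fixed window, and how does it depend on the action set?*

### B. Contributions

Theorem 1 answers this question for every system, body, window and error budget, up to one logarithm. The upper bound comes from an explicit controller that averages short plans around a learned set-point. The set-point is trained on the dual variables of the plans.

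Theorem 2 evaluates the answer. It gives the shortest window that yields bounded regret on all bodies, the exact threshold for each polytope, and the three regimes of the disc. These rates have no logarithmic gap. It also shows that $\ell_q$ balls realize every exponent between $0$ and $1/2$.

Sec. II reviews earlier work and Sec. III fixes notation. Sec. IV contains the controller and the proofs, and Sec. V works through an example.

## II. Related Work

Agarwal et al. [2] introduced NSC and proved $\tilde{\mathcal O}(\sqrt T)$ policy regret. The optimistic controller of [1] treats memory as delayed feedback, and we adopt its forward costs. That reduction was extended to time-varying constraints, non-separable costs and dynamic benchmarks in [3], [4], with predictions covering the entire memory. The predictive DAC method of [5] also uses a logarithmic window.

Against the clairvoyant optimum, regret for strongly convex costs decays exponentially in the window [6]. In linear-quadratic control, order $\log T$ predictions are necessary and sufficient to make it constant [7]. Our benchmark is weaker, but our costs have no curvature and our actions have hard limits.

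In memoryless online linear optimization, hints correlated with the costs give logarithmic regret on strongly convex sets, but not on general polytopes [8], [9]. Our logarithmic lower bound adapts an idea from [8]: align the costs with their running sum and add orthogonal noise. The exponent we find for $\ell_q$ balls also occurs in stochastic online optimization on uniformly convex sets [10]. We assume neither correlated hints nor stochastic costs, and in our problem a polytope can be easier than a ball.

Several ingredients of the controller are known. Averaging overlapping plans comes from [11]. Tying a plan to a steady state is standard in economic model predictive control [12] and appears in online control in [13]. The set-point is learned by exponential weights or by a perturbed leader [14]. The multiplicative stability of such learners was used in [15] to obtain constant regret from queried hints. To our knowledge, the minimax regret for a fixed window and its dependence on $\mathcal U$ have not been determined before.

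## III. Preliminaries

**Notation.** Vector norms are Euclidean. The positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $\mathcal O(\cdot)$, depend only on $(A,B,\mathcal U,d)$. Throughout, $d\ge0$, $T\ge2$ and $0\le E\le T$.

**Assumption 1.** The spectral radius of $A$ is less than one. The set $\mathcal U$ is convex and compact with nonempty interior.

**Assumption 2.** The vectors $\alpha_t,\beta_t$ and their predictions have norm at most one. Costs are zero after slot $T$.

**Forward gradients.** Put $\Lambda\doteq\sum_{j\ge0}\|A^j\|_{\rm op}$ and $H\doteq(I-A)^{-1}B$. The costate $\lambda_t\doteq\sum_{j\ge0}(A^\top)^j\alpha_{t+j}$ satisfies $\|\lambda_t\|\le\Lambda$ and $\lambda_t=\alpha_t+A^\top\lambda_{t+1}$. The disturbances cancel from the regret, leaving
$$\mathcal R_T=\max_{u\in\mathcal U}\sum_{t=1}^T\langle G_t,u_t-u\rangle,\qquad G_t\doteq\beta_t+B^\top\lambda_{t+1}.$$
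Since $H=B+AH$, we also have
$$G_t=\beta_t+H^\top(\alpha_t+\lambda_{t+1}-\lambda_t).\tag{1}$$
A state cost $\lambda$ in slot $t+j+1$ contributes $g_j(\lambda)\doteq(A^jB)^\top\lambda$ to $G_t$. The window reveals this contribution in time when $j<d$. The remaining contributions add up to the *tail*
$$\bar g(\lambda)\doteq\sum_{j\ge d}g_j(\lambda)=(A^dH)^\top\lambda=H^\top\lambda-\sum_{j<d}g_j(\lambda).$$

**Predictions.** In slot $t$ the oracle supplies $\tilde\alpha_{t+i|t},\tilde\beta_{t+i|t}$ for $0\le i\le d$. Its error is
$$\Delta_t\doteq\sum_{i=0}^d\big(\|\tilde\alpha_{t+i|t}-\alpha_{t+i}\|^2+\|\tilde\beta_{t+i|t}-\beta_{t+i}\|^2\big).$$
Let $V_d(T,E)\ge0$ be the minimax expected regret of randomized controllers against sequences, fixed in advance, with $\sum_t\Delta_t\le E$.

**Caps.** The suboptimality of $u$ for a cost vector $s$ is $\ell_s(u)\doteq\langle s,u\rangle-\min_{v\in\mathcal U}\langle s,v\rangle$. A *cap* and its *width* in direction $g$ are
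$$K=K(s,\epsilon)\doteq\{u\in\mathcal U:\ell_s(u)\le\epsilon\},\qquad |g|_K\doteq\max_{u,v\in K}\langle g,u-v\rangle.$$
Let $u^\circ$ minimize $\langle s,\cdot\rangle$ on $\mathcal U$. Shrinking $u\in\mathcal U$ toward $u^\circ$ until it enters $K$ gives
$$|\langle g,u-u^\circ\rangle|\le|g|_K\max\{1,\ell_s(u)/\epsilon\}.\tag{2}$$

**Indices.** For a subspace $L\subseteq\mathbb R^{d_u}$, let $\mathcal K_k(L)\doteq BL+\dots+A^{k-1}BL$, with $\mathcal K_0(L)=\{0\}$. Let $\nu(L)$ be the least $k$ with $\mathcal K_{k+1}(L)=\mathcal K_k(L)$. Thus $\nu_0\doteq\nu(\mathbb R^{d_u})$ is the controllability index. Let $\mu$ be the least degree of a monic polynomial $\chi$ with $\chi(A)B=0$. Then $\nu(L)\le\mu\le d_x$ for every $L$.

For a line, $\nu(\mathbb Re)$ is the degree of the minimal polynomial annihilating $Be$. This polynomial is one of the finitely many monic divisors of $\chi$. Hence $\nu(\mathbb Re)=\mu$ for all $e$ outside finitely many proper subspaces.

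## IV. Online Control with a Fixed Window

We first define the quantity that governs the regret. Let $\|s\|,\|\lambda\|\le1$, $\epsilon>0$, $r\ge0$ and $K=K(s,\epsilon)$. Call $(s,\lambda,\epsilon,r)$ *masked* if there are vectors $m_j$ with
$$\|m_j\|\le r,\qquad |g_j(\lambda)-m_j|_K\le\epsilon\qquad\text{for all }j<d.$$
Informally, a steady cost $s$ holds the controller in $K$, where the visible part of $\lambda$ is worth little. The vectors $m_j$ are paid for with prediction errors. Set
$$\Gamma\doteq\sup_{\text{masked}}\ \min\Big\{T\epsilon,\ \frac{|\bar g(\lambda)|_K^2}{\epsilon},\ \frac{E\epsilon}{r^2}\Big\},\qquad \Psi_d(T,E)\doteq1+\sqrt E+\Gamma,\tag{3}$$
where the third entry is $+\infty$ if $r=0$. The first two entries show that $\Gamma\lesssim\sqrt T$.

The controller maintains set-points $a_t\in\mathcal U$, which we call *anchors*. They are gradients of one of three smooth concave potentials:

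- $\Phi_{\rm vol}(S)=-\log\mathbb E\,e^{-\langle S,u\rangle}$, with $u$ uniform on $\mathcal U$.
- $\Phi_{\rm vert}$, the same expression with $u$ uniform on the vertices of a polytope $\mathcal U$.
- $\Phi_{\rm pert}(S)=\mathbb E\min_{u\in\mathcal U}\langle S+Z,u\rangle$, where $Z$ has density proportional to $e^{-\sqrt{1+\|z\|^2}}$.

If the costate just beyond the window were $\lambda$, the prediction of $G_{t+i}$ would be
$$\tilde G_{t,i}(\lambda)\doteq\tilde\beta_{t+i|t}+\sum_{k=i+1}^dg_{k-i-1}(\tilde\alpha_{t+k|t})+g_{d-i}(\lambda).$$
A plan $v=(v_0,\dots,v_d)$ is chosen against the worst such $\lambda$, using
$$J_t(v,\lambda)\doteq\sum_{i=0}^d\Big[\langle\tilde G_{t,i}(\lambda),v_i-a_{t+i}\rangle+\frac\kappa2\|v_i-a_{t+i}\|^2\Big]+(d+1)\langle\lambda,H(a_{t+d}-a_{t+d+1})\rangle.$$
This function is convex in $v$ and affine in $\lambda$, so it has a saddle point on $\mathcal U^{d+1}\times\{\|\lambda\|\le\Lambda\}$. Its last term accounts for the movement of the anchor's steady state.

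> **Algorithm 1: AnchorPlan**
>
> **Input:** a potential $\Phi$, a scale $\rho\ge1$, and the budget $E$.
>
> Set $\kappa=E/\rho$ and $\hat\lambda_t=0$ for $t\le d+1$. The anchors are $a_t=\nabla\Phi(Y_{t-d-2}/\rho)$. For $t\le0$, set $Y_t=y_t=0$ and $v_{t,i}=a_{t+i}$.
>
> For $t=1,\dots,T$:
> 1. Receive the predictions and compute $a_{t+d+1}$.
> 2. Find a saddle point $\big((v_{t,i})_{i=0}^d,\hat\lambda_{t+d+1}\big)$ of $\min_v\max_\lambda J_t$.
> 3. Play $u_t=\frac1{d+1}\sum_{i=0}^dv_{t-i,i}\in\mathcal U$.
> 4. Observe $c_t$. Set $y_t=\beta_t+H^\top(\alpha_t+\hat\lambda_{t+1}-\hat\lambda_t)$ and $Y_t=Y_{t-1}+y_t$.

Step 4 is identity (1) with the unknown costates replaced by the dual variables of the plans.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\Psi_d(T,E)\ \lesssim\ 1+V_d(T,E)\ \lesssim\ \Psi_d(T,E)\log T.$$
*AnchorPlan attains the upper bound on every admissible sequence, with $\Phi=\Phi_{\rm vol}$ and $\rho=C_*\Psi_d(T,E)$ for a large enough constant $C_*$.*

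**Theorem 2.** *Under the same assumptions, write $V=V_d(T,E)$.*

*(a) For any body, $1+V\asymp1+\sqrt E$ if $d\ge\mu$, and $1+V\asymp\sqrt T$ if $d<\nu_0$.*

*(b) For a polytope, let $\nu_{\mathcal U}$ be the maximum of $\nu(\mathbb Re)$ over its edge vectors $e$. Then $1+V\asymp1+\sqrt E$ if $d\ge\nu_{\mathcal U}$, and $1+V\asymp\sqrt T$ otherwise.*

*(c) For the unit $\ell_q$ ball with $2\le q<\infty$ and $d\ge\nu_0$,*
$$\Psi_d(T,E)\lesssim T^{\frac{q-2}{2q-2}}+\sqrt E.$$
*The two sides have the same order if $d<\nu(L)$ for some coordinate hyperplane $L$.*

*(d) For the unit disc in $\mathbb R^2$ and $\nu_0\le d<\mu$, we have $1+V_d(T,0)\asymp\log T$.*

**Discussion.**

*A universal window.* By (a), $d=d_x$ always suffices, however slowly the memory fades. The value $\mu$ is the shortest window that works for all bodies, since a generically rotated box has $\nu_{\mathcal U}=\mu$.

*The logarithm.* Both ends of Theorem 1 are attained. In (d) the function $\Psi_d(T,0)$ is bounded and the regret is logarithmic, while (a) and (b) have no extra factor. If $\mathcal U$ is semialgebraic, then $\Psi_d(\cdot,0)$ is semialgebraic by quantifier elimination [16]. It therefore has order $T^\gamma$ for a rational $\gamma\in[0,1/2]$.

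*Varying disturbances.* If the disturbances have a fixed known period $P$, holding the DAC parameter fixed during each period gives a time-invariant system with state matrix $A^P$ and input $M$. Part (a) then gives regret $\mathcal O(1+\sqrt E)$ against the DAC class from $(d_x+1)P$ predicted slots, with constants depending also on $P$ and the class. Some restriction on the disturbances is necessary, because they can switch a DAC off.

**Proposition 1.** *Let $A^dB\ne0$, fix $p$, and let $\mathcal M$ be a Frobenius ball centered at zero. For any controller of the form $u_t=M_t\bar w_{t-1}$ with $M_t\in\mathcal M$, some costs and bounded disturbances force expected regret $\Omega(\sqrt T)$ against the best $M\in\mathcal M$, even with exact cost predictions.*

The proofs proceed as follows. Sec. IV-A extracts a negative regret term from the plans, and Sec. IV-B shows that it pays for learning the anchor. Sec. IV-C proves the general lower bound, and Sec. IV-D treats the special cases. When $E=0$, we read $\Delta_t/\kappa$ as zero.

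### A. Planning earns a credit

Define $\eta_t\doteq\lambda_t-\hat\lambda_t$ and
$$z_{t,i}\doteq\tilde G_{t,i}(\hat\lambda_{t+d+1})+\kappa(v_{t,i}-a_{t+i}),\qquad b_t\doteq\sum_{i=0}^d\Big[\ell_{z_{t,i}}(a_{t+i})+\kappa\|v_{t,i}-a_{t+i}\|^2\Big]\ge0.$$

**Lemma 1.** *We have $\|z_{t,i}\|\le C$, and*
$$\mathcal R_T\le\max_{u\in\mathcal U}\sum_{t=1}^T\langle y_t,a_t-u\rangle-\frac1{2(d+1)}\sum_{t=1}^Tb_t+C\rho.$$

*Proof.* By first-order optimality, $v_{t,i}$ minimizes $\langle z_{t,i},\cdot\rangle$ on $\mathcal U$. Hence
$$\langle\tilde G_{t,i}(\hat\lambda_{t+d+1}),v_{t,i}-a_{t+i}\rangle=-\ell_{z_{t,i}}(a_{t+i})-\kappa\|v_{t,i}-a_{t+i}\|^2.$$
In particular $\kappa\|v_{t,i}-a_{t+i}\|\le\|\tilde G_{t,i}(\hat\lambda_{t+d+1})\|\le C$, which bounds $z_{t,i}$.

The true costate is feasible, so $J_t(v_t,\lambda_{t+d+1})\le J_t(v_t,\hat\lambda_{t+d+1})$. Also $\|\tilde G_{t,i}(\lambda_{t+d+1})-G_{t+i}\|^2\le C\Delta_t$. With Young's inequality, these facts give
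$$\sum_{i=0}^d\langle G_{t+i},v_{t,i}-a_{t+i}\rangle+(d+1)\langle\eta_{t+d+1},H(a_{t+d}-a_{t+d+1})\rangle\le-\frac{b_t}2+\frac{C\Delta_t}\kappa.$$
Sum over $t$ and divide by $d+1$. The first term becomes $\sum_t\langle G_t,u_t-a_t\rangle$. By (1), $G_t-y_t=H^\top(\eta_{t+1}-\eta_t)$. Summation by parts therefore turns the second term into $\sum_t\langle G_t-y_t,a_t-u\rangle+\mathcal O(1)$, for any $u\in\mathcal U$. Add $\sum_t\langle y_t,a_t-u\rangle$ to both sides and use $\sum_t\Delta_t/\kappa\le\rho$. ∎

### B. The credit pays for learning the anchor

For each potential, $\nabla\Phi(S)$ is the mean of a distribution $p_S$ on $\mathcal U$. This is the exponentially tilted uniform distribution in the first two cases, and the law of the perturbed minimizer in the third. Comparing densities gives $p_{S'}\le e^{C\|S-S'\|}p_S$. Since $\ell_g$ is affine and nonnegative on $\mathcal U$,
$$\ell_g(\nabla\Phi(S'))\le e^{C\|S-S'\|}\,\ell_g(\nabla\Phi(S)).\tag{4}$$
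Let $Q_S(g)\doteq-g^\top\nabla^2\Phi(S)g\ge0$. Taking $S'=S-\tau g$ in (4) and letting $\tau\downarrow0$ gives
$$Q_S(g)\le C\|g\|\,\ell_g(\nabla\Phi(S))\lesssim\|g\|^2.\tag{5}$$
For $\Phi_{\rm vol}$ and $\Phi_{\rm vert}$, $Q_S(g)$ is the variance of $\langle g,u\rangle$ under $p_S$.

Define $D(S)\doteq\Phi(S)-\Phi(0)-\min_{u\in\mathcal U}\langle S,u\rangle$. This is bounded for $\Phi_{\rm vert}$ and $\Phi_{\rm pert}$. For $\Phi_{\rm vol}$, restrict the integral to the copy of $\mathcal U$ shrunk by the factor $1/(1+\|S\|)$ toward a minimizer. This gives $D(S)\le d_u\log(1+\|S\|)+C$.

**Lemma 2.** *There is a constant $C_0$ such that, with $Q_t^*\doteq\sup\{Q_S(y_t):\|S-Y_t/\rho\|\le C_0\}$,*
$$\max_{u\in\mathcal U}\sum_{t=1}^T\langle y_t,a_t-u\rangle\le\rho D(Y_T/\rho)+\frac C\rho\sum_{t=1}^TQ_t^*.$$

*Proof.* By telescoping $\rho\Phi(Y_t/\rho)$, the left side equals
$$\rho D(Y_T/\rho)+\sum_t\int_0^1\Big\langle y_t,\nabla\Phi\Big(\frac{Y_{t-d-2}}\rho\Big)-\nabla\Phi\Big(\frac{Y_{t-1}+\tau y_t}\rho\Big)\Big\rangle\,d\tau.$$
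By the mean value theorem and Cauchy–Schwarz, the integrand is at most $\frac1{2\rho}\sum_{k=t-d-1}^t\big(Q_S(y_t)+Q_S(y_k)\big)$ for some $S$ between the two arguments. The $y_k$ are bounded, so $S$ is within a constant distance of each $Y_k/\rho$ involved. ∎

To bound $Q_t^*$, we compare consecutive plans. For $2\le t\le T-d$, put
$$\delta_t\doteq\eta_{t+d}-A^\top\eta_{t+d+1},\qquad\epsilon_t\doteq b_t+b_{t-1}+\frac{\Delta_t+\Delta_{t-1}}\kappa+\frac\rho T.$$
Then $\|\delta_t\|\le C$ and $\sum_t\epsilon_t\le2\sum_tb_t+3\rho$.

**Lemma 3.** *Let $2\le t\le T-d$ and $\|S-Y_{t+d}/\rho\|\le C_0$.*

*(i) For each potential, $Q_S(g_j(\delta_t))\lesssim(1+\kappa)\epsilon_t$ for all $j<d$, and*
$$Q_S(y_{t+d})\lesssim(1+\kappa)\epsilon_t+Q_S(\bar g(\delta_t)).$$

*(ii) If $\Phi=\Phi_{\rm vol}$ and $\rho>\Gamma$, then $Q_S(\bar g(\delta_t))\lesssim\Gamma\epsilon_t$.*

*Proof.* Write $\approx$ for equality up to a vector of squared norm at most $C\kappa\epsilon_t$. By definition, $z_{k,i}\approx G_{k+i}-g_{d-i}(\eta_{k+d+1})$ for $k\in\{t-1,t\}$. Subtracting these relations, and using $y_{t+d}=G_{t+d}-H^\top(\eta_{t+d+1}-\eta_{t+d})$ with $H=B+AH$, we obtain
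$$g_{d-1-i}(\delta_t)\approx z_{t,i}-z_{t-1,i+1}\quad(0\le i<d),\qquad y_{t+d}\approx z_{t,d}+H^\top\delta_t.\tag{6}$$
Let $\mathcal Z$ list the $2(d+1)$ vectors $z_{t,i},z_{t-1,i}$, and let $a=\nabla\Phi(S)$. The anchors of both plans are gradients at points within a constant distance of $S$. By (4) and the definition of $b_t$,
$$\ell_z(a)\lesssim\epsilon_t\qquad\text{for all }z\in\mathcal Z.\tag{7}$$
Thus $Q_S(z)\lesssim\epsilon_t$ by (5). Part (i) follows from (5), (6) and $H^\top\delta_t=\sum_{j<d}g_j(\delta_t)+\bar g(\delta_t)$.

For (ii), we build a masked quadruple. Take a constant $C_1$ bounding $\|\delta_t\|$ and $\|\sum_{z\in\mathcal Z}z\|$. Set
$$s=\frac1{C_1}\sum_{z\in\mathcal Z}z,\qquad\lambda=\frac{\delta_t}{4C_1},\qquad\epsilon=C_2\epsilon_t,\qquad r=\sqrt{\kappa\epsilon},$$
where $C_2\ge1$ is a large constant. The function $F=\frac1{C_1}\sum_{z\in\mathcal Z}\ell_z$ is nonnegative on $\mathcal U$, and $\ell_s=F-\min_{\mathcal U}F$. By (7), $F(a)\le\epsilon$. Therefore $\ell_s(a)\le\epsilon$, and $F\le2\epsilon$ on $K=K(s,\epsilon)$. Every $\ell_z$ is nonnegative, so $|z|_K\le2C_1\epsilon$ for each $z\in\mathcal Z$. By (6), the quadruple is masked once $C_2$ is large enough.

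Its first and third entries in (3) are at least $\rho>\Gamma$. Its second entry must then be at most $\Gamma$, that is, $|\bar g(\lambda)|_K^2\le\Gamma\epsilon$.

It remains to pass from width to variance. Affine images of log-concave distributions are log-concave, and a nonnegative log-concave variable $X$ satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ [17]. Apply this to $X=\ell_s(u)$ with $u\sim p_S$, whose mean is $\ell_s(a)\le\epsilon$. By (2),
$$Q_S(g)\le\mathbb E\langle g,u-u^\circ\rangle^2\le3|g|_K^2\qquad\text{for every }g.$$
Taking $g=\bar g(\lambda)$ proves (ii). ∎

*Proof of the upper bound in Theorem 1.* The first $d+1$ terms $Q_t^*$ are bounded by (5). Lemmas 1–3 give
$$\mathcal R_T\le\rho D(Y_T/\rho)+C\rho+\frac{C(1+\kappa+\Gamma)}\rho\Big(2\sum_tb_t+3\rho\Big)-\frac{\sum_tb_t}{2(d+1)},\tag{8}$$
with $C$ independent of $\rho$. For $\rho=C_*\Psi_d(T,E)$ with $C_*\ge1$, we have $\kappa\le\sqrt E$, so $(1+\kappa+\Gamma)/\rho\le1/C_*$. A large $C_*$ makes the coefficient of $\sum_tb_t$ nonpositive. Finally, $\|Y_T\|\lesssim T$ gives $D(Y_T/\rho)\lesssim\log T$. ∎

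*Unknown prediction quality.* The budget need not be known. Write $\psi(E)=\Psi_d(T,E)$, which is nondecreasing and satisfies $\psi(2E)\le2\psi(E)$. Start with budget zero. Whenever the total observed error $E'$ exceeds the budget, restart with the first budget in $2E',4E',\dots$ at which $\psi$ is at least $2\psi(E')$. Since $\Delta_t$ is observed after slot $t+d$, each epoch respects its budget except in its last $d+1$ slots. The proof above does not use $E\le T$, and it applies to any interval up to $\mathcal O(1)$ boundary terms. The values of $\psi$ at least double between epochs and never exceed $4\psi(E)$. Summing over epochs preserves the bound.

### C. Masked costs force regret

*Proof of the lower bound in Theorem 1.* We use independent uniform signs $\xi_t$. First take $\alpha_t=0$ and zero predictions. Let $\beta_t$ be $\xi_t$ times a fixed vector of squared norm $E/((d+1)T)$. The controller's expected cost is zero, so Khintchine's inequality gives $V_d(T,E)\gtrsim\sqrt E$.

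Now fix a masked quadruple. Let $\gamma$ be its value in (3) and put $W=|\bar g(\lambda)|_K$. We may assume $\|m_j\|\le\|g_j(\lambda)\|$, since otherwise $m_j$ can be replaced by $g_j(\lambda)$. Let $n=\lfloor\theta\gamma/\epsilon\rfloor\le T$, for a small constant $\theta\le1/(d+1)$. If $n=0$, then $\theta\gamma^2\le\gamma\epsilon\le W^2$, so $\gamma\lesssim1$ and there is nothing to prove.

Otherwise set $\xi_t=0$ for $t>n$. Use the costs
$$\alpha_t=\frac{\xi_t\lambda}{d+1},\qquad\beta_t=s-\frac1{d+1}\sum_{j<d}\xi_{t+j+1}m_j\qquad(1\le t\le n),$$
and zero costs afterwards. In slot $t$, form the predictions by deleting all signs with index above $t+d$. The total error is at most $(d+1)nr^2\le E$. Scaling everything down by a constant enforces Assumption 2 and scales the regret by the same constant.

Given the signs up to $t+d$, the conditional mean of $G_t$ for $t\le n$ is $s+h_t$, where
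$$h_t=\frac1{d+1}\sum_{j<d}\xi_{t+j+1}\big(g_j(\lambda)-m_j\big),\qquad|h_t|_K\le\epsilon.$$
By (2), $\langle s+h_t,u-u^\circ\rangle\ge-\epsilon$ for all $u\in\mathcal U$. Every controller therefore has
$$\mathbb E\sum_t\langle G_t,u_t-u^\circ\rangle\ge-n\epsilon.$$

The $g_j(\lambda)$ decay geometrically, so $\sum_tG_t=ns+Zg+\mathcal O(1)$, where
$$Z=\sum_t\xi_t,\qquad g=\frac1{d+1}\Big(\bar g(\lambda)+\sum_{j<d}\big(g_j(\lambda)-m_j\big)\Big).$$
Here $|g|_K\ge(W-d\epsilon)/(d+1)$ and $\mathbb E|Z|\ge\sqrt{n/2}$. By the symmetry of $Z$,
$$\mathbb E\max_{u\in K}\sum_t\langle G_t,u^\circ-u\rangle\ge\tfrac12|g|_K\,\mathbb E|Z|-n\epsilon-C.$$
Add the two estimates, and use $W^2\ge\gamma\epsilon$ and $\theta\gamma/2\le n\epsilon\le\theta\gamma$:
$$\mathbb E\mathcal R_T\ge\frac{\sqrt n\,W}{3(d+1)}-3n\epsilon-C\ge\Big(\frac{\sqrt{\theta/2}}{3(d+1)}-3\theta\Big)\gamma-C.$$
Choose $\theta$ so that the bracket is positive. Some realization of the signs does at least as well as the average. Taking the supremum over masked quadruples completes the proof. ∎

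### D. From the general bound to specific bodies

The next lemma connects the tail to the indices.

**Lemma 4.** *We have $A^dHL\subseteq\mathcal K_d(L)$ if and only if $d\ge\nu(L)$. Consequently, if $d<\nu(L)$, some $\lambda$ has $g_j(\lambda)\perp L$ for all $j<d$ and $\bar g(\lambda)\not\perp L$.*

*Proof.* If $d\ge\nu(L)$, then $\mathcal K_d(L)$ contains every $A^jBL$, and hence contains $A^dHL$.

Conversely, the inclusion implies $HL\subseteq\mathcal K_d(L)$. Let $X_k=HL+\dots+A^{k-1}HL$, so that $\mathcal K_k(L)=(I-A)X_k$. Division of polynomials by $1-z$ gives
$$X_{d+1}=HL+(I-A)X_d=(I-A)X_d.$$
Thus $X_d\subseteq X_{d+1}$ have equal dimension and coincide. Multiplying by $I-A$ gives $d\ge\nu(L)$.

For the last claim, take $\lambda$ orthogonal to $\mathcal K_d(L)$ but not to $A^dHL$. ∎

*Proof of Theorem 2.* Lemmas 1 and 2, with $\Phi_{\rm pert}$, $\rho=\sqrt T$ and (5), always give $V\lesssim\sqrt T$. Theorem 1 always gives $1+V\gtrsim1+\sqrt E$.

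Suppose that a potential with bounded $D$ satisfies
$$Q_S(\bar g(\lambda))\lesssim\sum_{j<d}Q_S(g_j(\lambda))\qquad\text{for all }S,\lambda.\tag{9}$$
Then Lemma 3(i) yields (8) without $\Gamma$. Taking $\rho=C_*(1+\sqrt E)$ gives $\mathcal R_T\lesssim1+\sqrt E$.

*(a)* The matrix $(I-A)^{-1}$ is a polynomial in $A$. If $d\ge\mu$, reduction modulo $\chi$ gives $A^dH=\sum_{j<d}\theta_jA^jB$ with scalars $\theta_j$. So (9) holds for $\Phi_{\rm pert}$.

If $d<\nu_0$, take a unit $\lambda$ from Lemma 4 with $L=\mathbb R^{d_u}$. The quadruple $(0,\lambda,T^{-1/2},0)$ gives $\Gamma\gtrsim\sqrt T$.

*(b)* Use $\Phi_{\rm vert}$, and let $\omega_e$ be the smaller value of $p_S$ at the two ends of edge $e$. We claim that, uniformly in $S$,
$$Q_S(g)\asymp\sum_e\omega_e\langle g,e\rangle^2.\tag{10}$$
Each summand is at most $2Q_S(g)$, by comparing both ends of the edge with the mean. For the other direction, fix a vertex $v^\circ$ minimizing $\langle S,\cdot\rangle$. Every vertex $v$ is joined to $v^\circ$ by a simple edge path along which $\langle S,\cdot\rangle$ does not increase. On this path $\omega_e\ge p_S(v)$. Apply Cauchy–Schwarz along these paths in $Q_S(g)\le\sum_vp_S(v)\langle g,v-v^\circ\rangle^2$ to obtain (10).

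If $d\ge\nu_{\mathcal U}$, Lemma 4 expresses each $\langle\bar g(\lambda),e\rangle$ as a fixed linear combination of the $\langle g_j(\lambda),e\rangle$ with $j<d$. Hence (10) implies (9).

If $d<\nu(\mathbb Re)$ for an edge $e$, take $\lambda$ from Lemma 4 with $L=\mathbb Re$. Choose $\|s\|\le1$ whose set of minimizers is that edge. Expanding points in vertices shows that $K(s,\epsilon)$ lies within distance $C\epsilon$ of the edge. After scaling $\lambda$ by a constant, $|g_j(\lambda)|_K\le\epsilon$ for $j<d$ and $|\bar g(\lambda)|_K\ge c$. Taking $\epsilon=T^{-1/2}$ and $r=0$ gives $\Gamma\gtrsim\sqrt T$.

*(c)* Quadruples with $\epsilon>1$ contribute $\mathcal O(1)$ to (3). For $\epsilon\le1$, put $\tau=\min\{1,\epsilon/\|s\|\}\ge\epsilon$. The cap contains a ball of radius $c\tau$ by convexity, and has diameter at most $C\tau^{1/q}$ by Clarkson's inequality. Masking therefore implies $\|g_j(\lambda)\|\lesssim\epsilon/\tau+r$ for $j<d$. Since $d\ge\nu_0$, Lemma 4 gives the same bound for $\|\bar g(\lambda)\|$. Thus $|\bar g(\lambda)|_K\lesssim\epsilon^{1/q}+r$, and the value in (3) is at most a constant times
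$$\min\{T\epsilon,\epsilon^{2/q-1}\}+\min\{r^2/\epsilon,E\epsilon/r^2\}\le T^{\frac{q-2}{2q-2}}+\sqrt E.$$

For the converse, let $s$ be a unit normal of $L$ and take $\lambda$ from Lemma 4. Each $g_j(\lambda)$ with $j<d$ is parallel to $s$. After scaling $\lambda$ by a constant, $(s,\lambda,\epsilon,0)$ is therefore masked. The cap contains $-(1-\epsilon)s+v$ for all $v\in L$ with $\|v\|_q^q\le\epsilon$. Hence $|\bar g(\lambda)|_K\gtrsim\epsilon^{1/q}$. Take $\epsilon=T^{-q/(2q-2)}$.

*(d)* The upper bound follows from (c) with $q=2$ and Theorem 1.

For the lower bound, let $s^\perp$ be the quarter turn of a unit vector $s$. Since $d<\mu$, Lemma 4 shows that
$$Bs^\perp,\ \dots,\ A^{d-1}Bs^\perp,\ A^dHs^\perp$$
are linearly independent for some $s$. By continuity, for all $s$ in a small arc there is a unit vector $\lambda(s)$ such that $g_j(\lambda(s))$ is parallel to $s$ for $j<d$, and $|\langle s^\perp,H^\top\lambda(s)\rangle|\ge c$.

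Use phases of lengths $n_k=2^k(d+1)$, $k\ge1$, as many as fit in the horizon. In phase $k$, set $\beta_t=s_k$. Set $\alpha_t=0$ in its first $d$ slots and $\alpha_t=\sigma\xi_t\lambda(s_k)$ in the others, where $\sigma$ is a small constant. Let $Z_k$ be the sum of the signs used in the phase, and put
$$S_0=0,\qquad S_k=S_{k-1}+n_ks_k+\sigma Z_kH^\top\lambda(s_k).$$
Start with $s_1$ at the center of the arc, and take $s_{k+1}=S_k/\|S_k\|$. If this leaves the arc, or no further phase fits, all later costs are zero. Predictions are exact, and in slot $t$ they depend only on signs up to $t+d$.

For small $\sigma$ we have $\langle S_k,s_k\rangle\ge n_k/2$, so the direction turns by at most $C\sigma|Z_k|/n_k$ in phase $k$. The expected total turn is $\mathcal O(\sigma)$. By Markov's inequality, all phases are played with probability at least $1/2$ when $\sigma$ is small.

For $t$ in phase $k$, the conditional mean of $G_t$ given the signs up to $t+d$ is $s_k+\sum_{j<d}g_j(\alpha_{t+j+1})$. No sign of the next phase appears here. For small $\sigma$, this vector is a positive multiple of $s_k$, and its expected norm given the earlier phases is one. So the controller's expected value of $\sum\langle G_t,u_t\rangle$ over a played phase is at least $-n_k$.

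For the benchmark, use $\|S_k\|\lesssim n_k$ and
$$\|S_k\|\ge\langle S_k,s_k\rangle+\frac{\langle S_k,s_k^\perp\rangle^2}{2\|S_k\|}.$$
Given the earlier phases, a played phase thus has $\mathbb E\|S_k\|\ge\|S_{k-1}\|+n_k+c\sigma^2$. By (1), $\sum_tG_t$ differs from the final $S_k$ by $\mathcal O(1)$. Since $\mathcal R_T=\sum_t\langle G_t,u_t\rangle+\|\sum_tG_t\|$, each played phase adds $c\sigma^2$ to the expected regret. Hence $\mathbb E\mathcal R_T\ge c\log T-C$. ∎

*Proof of Proposition 1.* Choose a unit $\lambda$ with $g_d(\lambda)\ne0$, and split time into $n=\Theta(T)$ blocks of length $p+d+2$. In block $k$, the disturbance in the first slot is $\xi_k'$ times a fixed unit vector. The state cost in the last slot is $\xi_k\lambda$. All signs are independent, and all other costs and disturbances are zero.

The controller can act only in slots $2,\dots,p+1$ of a block. There $G_t$ involves only signs not yet predicted, so $\mathbb E\sum_t\langle G_t,u_t\rangle=0$.

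Take an $M\in\mathcal M$ that uses only $w_{t-p}$ and maps the fixed unit vector to a nonzero multiple of $g_d(\lambda)$. Its forward cost is $\sum_k\xi_k'X_k$, where the $X_k$ depend only on the cost signs and $\mathbb E|X_k|=\Omega(1)$. By Khintchine's inequality and Cauchy–Schwarz,
$$\mathbb E\Big|\sum_k\xi_k'X_k\Big|\ge\frac1{\sqrt{2n}}\sum_k\mathbb E|X_k|=\Omega(\sqrt T).$$
The better of $M$ and $-M$ gains this amount. ∎

## V. Worked Example

Take $d_x=d_u=2$, $B=I$, $d=1$ and exact predictions. The rates below follow from Theorem 2.

| Scenario | $A$ | Square $\lVert u\rVert_\infty\le1$ | Disc | Diamond $\lVert u\rVert_1\le1$ |
|---|---|---|---|---|
| (a) | $0.9I$ | $\mathcal O(1)$ | $\mathcal O(1)$ | $\mathcal O(1)$ |
| (b) | $\mathrm{diag}(0.9,0.5)$ | $\mathcal O(1)$ | $\Theta(\log T)$ | $\Theta(\sqrt T)$ |
| (c) | $0.9\times$ quarter turn | $\Theta(\sqrt T)$ | $\Theta(\log T)$ | $\Theta(\sqrt T)$ |

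*Scenario (a)* is the system simulated in [1] with $d=10$. Here $\mu=1$, so $d=1$ gives bounded regret on every body.

*In scenario (b)*, the edges of the square are eigenvectors of $A$, and those of the diamond are not. Consider a state cost along $\lambda=(1,1)$. Its visible part $g_0=(1,1)$ is constant along the diamond's edge direction $(1,-1)$, while its tail $\bar g=(9,1)$ is not. A steady action cost can hold the controller on that edge, where the prediction cannot be exploited.

*In scenario (c)*, every line has index two. The $\ell_q$ ball then has regret $T^{(q-2)/(2q-2)}$ up to a logarithm. As $q$ ranges over $(2,\infty)$, this covers every exponent in $(0,1/2)$.

In all three scenarios and on every body, $d=0$ gives $\Theta(\sqrt T)$ and $d=2$ gives $\mathcal O(1)$.

## VI. Conclusion

We determined, up to a logarithm, the minimax regret against constant actions for linear costs and a fixed window of untrusted predictions. A window equal to the state dimension always recovers the optimistic rate. For shorter windows, the regret depends on whether some cap is thin in the visible directions and wide in the direction of the tail. We have not optimized the dependence of the constants on the system. A constant-factor formula for arbitrary bodies, and the effect of state constraints, remain open.
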